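# On necessary and sufficient conditions for the convergence of a finite-difference scheme for a boundary controlled 1D linear parabolic PIDE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chatterjee and Natarajan showed that a finite-difference semi-discretization of a boundary controlled 1D parabolic partial integro-differential equation (PIDE) converges in $C([0,T];L^2)$ for piecewise $C^1$ coefficients, continuous initial states and $C^3$ inputs. We give necessary and sufficient conditions for this scheme to converge in $C([0,T];L^q)$, $1\le q\le\infty$. The inputs need only be integrable. The initial state is any $L^q$ function if $q<\infty$, and any continuous function obeying the Dirichlet condition (if there is one) at the uncontrolled end if $q=\infty$. The coefficients may be bounded and measurable, with uniformly positive diffusion, provided their samples are first-order accurate after integration. In particular, given the exact input and convergent initial states, the scheme converges in $C([0,T];L^q)$ precisely when the solution belongs to that space. We also find the exact order of the worst-case error for $L^p$ inputs with $p$ above a critical exponent, apart from two borderline cases with $p=\infty$.

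## I. Introduction

Controllers for distributed processes are often designed on a finite-dimensional approximation of the model. This practice, called early lumping, is justified by showing that the approximate trajectories approach the true one. Inputs obtained from optimization or compactness arguments may be discontinuous or unbounded, and may converge only weakly. It is therefore useful to know exactly which data a scheme can handle.

Chatterjee and Natarajan [1], extending their work [2], studied a finite-difference scheme for a 1D parabolic PIDE with piecewise $C^1$ coefficients and a $C^1$ Volterra kernel. Their main result [1, Thm. 4.1] gives convergence in $C([0,T];L^2)$ when the initial state is continuous, the inputs $f,f_n$ are $C^3$, and $f_n\to f$ in $C^1$. Their maximum norm result [1, Cor. 4.2] needs data that are smooth and compatible to every order. Neither result gives a rate.

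Rough boundary data have mostly been studied for Galerkin methods. Lasiecka [3] obtained optimal rates in $L^p(0,T;L^2)$ for data that are $L^p$ in time; see also [4]. Maximum norm bounds for finite element solutions in terms of the exact solution, up to logarithms, appear in [5], [6]. These works cover several space dimensions, which we do not. Difference schemes with nonsmooth solutions are treated in [7], and the approximation of $L^\infty$ input-to-state gains in [8]. We know of no earlier characterization of the inputs for which such a scheme converges uniformly in time.

Our results hold under the ellipticity assumption of Section II and the sampling assumption (H) of Section III. Both are satisfied in [1].

- Theorem 4.1 characterizes convergence in $C([0,T];L^q)$ for arbitrary sequences of integrable inputs and discrete initial states. It rests on a two-sided estimate for the discrete input-to-state map, with no logarithmic loss (Proposition 3.4).
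- For $q=2$, the hypotheses of [1] can be replaced by $L^2$ convergence of the initial states and $L^p$ convergence of the inputs, where $p>4$ for Dirichlet control and $p\ge4/3$ otherwise. No smaller $p$ works (Corollary 4.3). For the heat equation itself these are known admissibility exponents; see [9] and its references.
- Theorem 4.4 gives matching upper and lower error bounds over the unit ball of $L^p$ inputs. For $q=2$ and Dirichlet control the order is $h^{1/2-2/p}$, $p>4$, where $h$ is the step size. For Neumann or Robin control it is $h^{3/2-2/p}$ if $4/3<p<4$, $h|\log h|^{1/4}$ if $p=4$, and $h$ if $p>4$.
- The maximum norm error is $O(h)$ for compatible Lipschitz data. An initial state of bounded variation contributes $O(h/\sqrt t)$ (Proposition 3.3).

Section II constructs the solution of the PIDE. Section III establishes the accuracy and stability of the scheme, using the standard passage from resolvent to time-domain estimates [10]. Section IV contains the convergence results and Section V gives examples.

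**Notations.** Fix $T>0$ and $q\in[1,\infty]$, with conjugate exponent $q'$. We write $\|\cdot\|_q$ for the norm of $L^q(0,1)$ and set
$$\|w\|_{q,k}=k\|w\|_q+\|w'\|_q\ \ (k\ge1),\qquad \|w\|_{BV}=\sup|w|+\operatorname{Var}w,\qquad \|u\|_Z=\operatorname*{ess\,sup}_{0<t<T}\|u(t)\|_q.$$
Let $Z_0=\{u\in C([0,T];L^q):u(0)=0\}$. Functions of time are extended by zero to $t<0$, and $*$ is convolution in time.

Let $h=1/(n+1)$, $x_j=jh$, $I_j=(x_{j-1},x_j]$ for $j<n$, and $I_n=(x_{n-1},1]$. Put $R_nw=[w(x_1)\ \cdots\ w(x_n)]^\top$. For $v\in\mathbb C^n$, let $\bar S_nv$ equal $v_j$ on $I_j$, and let $\|v\|_q=\|\bar S_nv\|_q$. We will often use
$$\|w\|_\infty\le k^{1/q-1}\|w\|_{q,k},\qquad \|w-\bar S_nR_nw\|_q\le2h\|w'\|_q,\qquad \|R_nw\|_q\le \tfrac2k\|w\|_{q,k}\ \text{ if }hk\le1.\tag{1}$$
Constants $c,C>0$ may depend on $T$, the exponents, the PIDE and the bounds in (H), but not on $n$, $z$, $t$ or the data. Throughout, $n$ is sufficiently large.

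## II. The parabolic PIDE and its solution

Consider
$$u_t=\mathcal Pu:=\theta u_{xx}+\sigma u_x+\lambda u+\Phi u,\qquad \Phi w(x)=\int_0^1\varphi(x,y)w(y)\,dy,\tag{2}$$
$$\mathcal B_0u(t)=0,\qquad \mathcal B_1u(t)=f(t),\qquad u(0)=u_0,\tag{3}$$
where $\mathcal B_iw=\alpha_iw'(i)+\beta_iw(i)$ and $(\alpha_i,\beta_i)\in\mathbb R^2\setminus\{0\}$. The functions $\theta,\sigma,\lambda,\varphi$ are real, bounded and measurable, and $\inf\theta>0$. In [1], $\varphi(x,y)=0$ for $y>x$. Set
$$\kappa=0\ \text{ if }\alpha_1=0,\qquad \kappa=1\ \text{ if }\alpha_1\ne0,\qquad s=\kappa+1/q\in[0,2].$$

Let $m=1/\theta$, $b=m\sigma$, $a=m\lambda$ and $K(x,y)=m(x)\varphi(x,y)$. Let $W_q$ consist of the $w\in W^{1,q}(0,1)$ with $w(i)=0$ whenever $\alpha_i=0$. Define the bilinear forms
$$Q_z^0(w,\psi)=\int_0^1(w'\psi'+zmw\psi),$$
$$Q_z(w,\psi)=Q^0_z(w,\psi)-\int_0^1(bw'+aw+m\Phi w)\psi-\frac{\beta_0}{\alpha_0}w(0)\psi(0)+\frac{\beta_1}{\alpha_1}w(1)\psi(1).$$
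Here and below, a term with denominator $\alpha_i$ is omitted if $\alpha_i=0$. A solution of
$$(z-\mathcal P)w=u_0,\qquad \mathcal B_0w=0,\qquad\mathcal B_1w=\xi\tag{4}$$
satisfies
$$Q_z(w,\psi)=\int_0^1mu_0\psi+\frac{\xi\psi(1)}{\alpha_1}\qquad\forall\,\psi\in W_{q'}.\tag{5}$$

**Lemma 2.1.** *There is a $k_0\ge1$, independent of $q$, such that the following holds for $z\in\Omega=\{|z|\ge k_0^2,\ |\arg z|\le3\pi/4\}$ and $k=|z|^{1/2}$. For $w\in W_q$,*
$$\|w\|_{q,k}\le C\sup\{|Q_z(w,\psi)|:\psi\in W_{q'},\ \|\psi\|_{q',k}\le1\}.\tag{6}$$
*For $u_0\in L^q$ and $\xi\in\mathbb C$, problem (4) has a unique solution $w=\mathcal R(z)u_0+\xi\hat g(z)$ in $W^{2,q}$. It is analytic in $z$, and*
$$k\|w\|_{q,k}+\|w''\|_q\le C(\|u_0\|_q+k^{2-s}|\xi|).\tag{7}$$

*Proof.* By (1), $|(Q_z-Q_z^0)(w,\psi)|\le Ck^{-1}\|w\|_{q,k}\|\psi\|_{q',k}$. So for (6) it suffices to treat $Q_z^0$, with a constant independent of $q$. We first bound its Green's function by a classical Saint-Venant energy argument.

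In the sector, $|A+zB|\ge c(A+k^2B)$ for $A,B\ge0$. For $y\in(0,1)$, the Lax–Milgram lemma thus gives $G=G(\cdot,y)\in W_2$ with $Q_z^0(G,\psi)=\psi(y)$ for all $\psi\in W_2$. Let $E(x)=\int_0^x(|G'|^2+k^2|G|^2)$. Taking $\psi=\bar G$ and using (1) gives $E(1)\le C/k$.

We have $G''=zmG-\delta_y$, and $G'\bar G=0$ at both ends. Integration by parts on $(0,x)$ therefore gives
$$cE(x)\le|G'(x)G(x)|\le E'(x)/(2k)\qquad(x<y).$$
Hence $E(x)\le Ck^{-1}e^{-2ck(y-x)}$, and the same argument applies to the right of $y$. So the energy on an interval $J\ni x$ of length $1/k$ is at most $Ck^{-1}e^{-2ck|x-y|}$. Since
$$\sup_J|G|\le\int_J(k|G|+|G'|),\qquad \sup_J|G'|\le\int_J(k|G'|+Ck^2|G|)+1_J(y),$$
we obtain $k|G(x,y)|+|G_x(x,y)|\le Ce^{-ck|x-y|}$.

Let $N$ be the supremum in (6) for $Q_z^0$, and let $\eta\in L^{q'}$. The function $\psi=\int G(\cdot,y)\eta(y)\,dy$ satisfies $\|\psi\|_{q',k}\le Ck^{-1}\|\eta\|_{q'}$ and $Q_z^0(w,\psi)=\int w\eta$. Thus $k\|w\|_q\le CN$.

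To bound $w'$, divide $[0,1]$ into $\lceil k\rceil$ equal intervals $J$. Choose $\chi_J\in C_c^1(J)$ with integral one and $|\chi_J'|\le Ck^2$. Put $\tilde\eta=\sum_J\chi_J\int_J\eta$ and $\psi(x)=\int_0^x(\eta-\tilde\eta)$. Then $\psi$ vanishes at the ends of each $J$, and $\|\psi\|_{q',k}+k^{-1}\|\tilde\eta'\|_{q'}\le C\|\eta\|_{q'}$. The identity
$$\int w'\eta=Q_z^0(w,\psi)-z\int mw\psi-\int w\tilde\eta'$$
gives $\|w'\|_q\le C(N+k\|w\|_q)$. This proves (6).

The map $w\mapsto((z-\mathcal P)w,\mathcal B_0w,\mathcal B_1w)$ from $W^{2,q}$ to $L^q\times\mathbb C^2$ is a compact perturbation of the isomorphism $w\mapsto(-\theta w'',w(0),w'(0))$. It is injective by (6), so it has an inverse, which is analytic in $z$. If $\kappa=1$, then (1), (5) and (6) give the bound on $\|w\|_{q,k}$ in (7). If $\kappa=0$, first subtract $\xi\beta_1^{-1}(1-k(1-x))_+$, whose norm $\|\cdot\|_{q,k}$ is at most $C|\xi|k^{1-s}$. The equation then bounds $w''$. ∎

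Let $M(z)$ be analytic on $\Omega$, with values in a Banach space, and suppose $\|M(z)\|\le A|z|^{-\varrho}$ for some $\varrho\in\mathbb R$. Its inverse transform $\check M(t)=\frac1{2\pi i}\int_{\partial\Omega}e^{zt}M(z)\,dz$ satisfies
$$\|\check M^{(j)}(t)\|\le C_jA\,t^{\varrho-1-j}\qquad(0<t\le T,\ j\ge0),\tag{8}$$
as one sees by moving the circular part of the contour to $|z|=k_0^2T/t$. Also $\|\check M(t)\|\le CAe^{k_0^2t}$ for $t\ge T$, and $M$ is the Laplace transform of $\check M$ if $\varrho>0$.

Let $\mathbb S_t$ and $g(t)$ be the inverse transforms of $\mathcal R$ and $\hat g$. By (7),
$$\|\mathbb S_tu_0\|_q\le C\|u_0\|_q,\qquad\|g^{(j)}(t)\|_q\le C_jt^{s/2-1-j}\qquad(0<t\le T).\tag{9}$$
For $u_0\in L^q$ and $f\in L^1(0,T)$, the solution of (2)–(3) is defined as
$$u(t)=\mathbb S_tu_0+\mathcal Gf(t),\qquad\mathcal Gf=g*f.\tag{10}$$
It lies in $L^1(0,T;L^1)$. In the setting of [1] it agrees with the solution used there. Indeed, that solution is built from a lifting $\nu$ with $\mathcal B_0\nu=0$ and $\mathcal B_1\nu=1$. Its Laplace transform is $\mathcal Ru_0+[\nu-\mathcal R(z)(z-\mathcal P)\nu]\hat f$, and the bracket equals $\hat g$.

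The second estimate in the next lemma controls the input by the state.

**Lemma 2.2.** *For $0<t\le T$ and $\tau>0$,*
$$\Big\|\int_0^\tau g(r)f(t-r)\,dr\Big\|_q\le C\tau^{s/2}\|f\|_{L^\infty},\tag{11}$$
$$\Big|\int_{t-\tau}^tf(r)\,dr\Big|\le C\tau^{1-s/2}\|\mathcal Gf\|_Z.\tag{12}$$

*Proof.* We may assume $\tau\le t$. For $s>0$, (11) follows from (9). Let $s=0$, so that $\kappa=0$ and $q=\infty$. The value of $\hat g(z)$ at $x=1$ does not depend on $z$, so $g(1,t)=0$. By (7) and (8), $\|g_x(t)\|_\infty\le Ct^{-3/2}$. Next, $w=(1-x^2)\hat g$ satisfies $\mathcal B_0w=\mathcal B_1w=0$ and $\|(z-\mathcal P)w\|_\infty\le Ck$, so $\|w\|_\infty\le C/k$. Therefore
$$|g(x,t)|\le C\min\{(1-x)t^{-3/2},\ (1-x)^{-1}t^{-1/2}\}.$$
The time integral of the right side is bounded uniformly in $x$, which proves (11).

For (12), let $\delta=\sqrt{\tau/T}$ and $B(x)=\int_1^xb$. Fix a smooth $\chi$ equal to $1$ near $0$ and to $0$ on $[1/2,\infty)$, and put
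$$\eta(x)=(\alpha_1+\beta_1(1-x))\,\chi((1-x)/\delta).$$
For any $w\in W^{2,1}$, two integrations by parts give $\mathcal B_1w=\ell_1(\mathcal Pw)+\ell_0(w)$, where
$$\ell_1(w)=\int me^B\eta w,\qquad\ell_0(w)=-\int\big[(e^B\eta')'w+e^B\eta(aw+m\Phi w)\big].$$
The support of $\eta$ has length at most $\delta$, and $|\eta^{(j)}|\le C\delta^{1-\kappa-j}$ for $j\le2$. So the norms of $\ell_1$ and $\ell_0$ on $L^q$ are at most $C\delta^{2-s}$ and $C\delta^{-s}$.

Taking $w=\hat g(z)$ gives $1/z=\ell_1\hat g+\ell_0\hat g/z$. Inverting and convolving with $f$, we get
$$\int_0^tf=\ell_1(\mathcal Gf(t))+\int_0^t\ell_0(\mathcal Gf(r))\,dr\qquad\text{for a.e. }t.$$
Subtracting this identity at two times proves (12) for almost all pairs $(t,\tau)$, and hence for all pairs by continuity. ∎

By (11) and time invariance, $\mathcal Gf\in Z_0$ whenever $f$ is continuous and $f(0)=0$. Let $\rho_\epsilon$ be a standard mollifier supported in $(0,\epsilon)$. Since $\mathcal G(\rho_\epsilon*f)=\rho_\epsilon*\mathcal Gf$, it follows for $f\in L^1(0,T)$ that
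$$\mathcal Gf\in Z_0\iff\lim_{\epsilon\to0}\|\mathcal G(f-\rho_\epsilon*f)\|_Z=0.\tag{13}$$

For the coefficients in [1], conditions on $\mathcal Gf$ can be checked on an explicit heat potential.

**Proposition 2.3.** *Suppose that $|\theta(x)-\theta_*|\le C(1-x)$ a.e. for some $\theta_*>0$. Define*
$$\mathcal Hf(x,t)=\int_0^t\Big(\frac{1-x}{\tau}\Big)^{1-\kappa}\frac{e^{-(1-x)^2/(4\theta_*\tau)}}{\sqrt\tau}\,f(t-\tau)\,d\tau.$$
*Then $c\|\mathcal Hf\|_Z\le\|\mathcal Gf\|_Z\le C\|\mathcal Hf\|_Z$ for $f\in L^1(0,T)$. Moreover, $\mathcal Gf\in Z_0$ if and only if $\mathcal Hf\in Z_0$.*

*Proof.* Let $\omega=\sqrt{z/\theta_*}$. Put $\hat g_*=e^{-\omega(1-x)}/\beta_1$ if $\kappa=0$, and $\hat g_*=e^{-\omega(1-x)}/(\alpha_1\omega)$ if $\kappa=1$. After multiplying $\mathcal H$ by a nonzero constant, $\mathcal Hf=g_**f$.

The function $w=x^2\hat g_*$ satisfies $\mathcal B_0w=0$, $\mathcal B_1w=1+O(1/k)$, $\|(z-\mathcal P)w\|_q\le Ck^{1-s}$ and $\|w-\hat g_*\|_q\le Ck^{-1-s}$. By (7), $\|\hat g-\hat g_*\|_q\le Ck^{-1-s}$. So $D=g-g_*$ obeys $\|D(t)\|_q+t\|\dot D(t)\|_q\le Ct^{(s-1)/2}$.

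The proof of (12) uses no boundary condition at $x=0$. It therefore applies to $\mathcal H$, with $\mathcal P$ replaced by $\theta_*\partial_x^2$, and with $\beta_1$ replaced by $0$ if $\kappa=1$. Writing $A(\tau)=\int_{t-\tau}^tf$, we get for a.e. $t$
$$\|(D*f)(t)\|_q=\Big\|D(t)A(t)-\int_0^t\dot DA\Big\|_q\le C\min\{\|\mathcal Gf\|_Z,\|\mathcal Hf\|_Z\}.$$
This proves the norm equivalence. Then (13) also holds for $\mathcal H$, and the last claim follows. ∎

## III. Semi-discrete approximation

The scheme is
$$\dot v_n(t)=P_nv_n(t)+B_nf_n(t),\tag{14}$$
$$[P_nv+B_n\xi]_j=\theta_j\frac{v_{j-1}-2v_j+v_{j+1}}{h^2}+\sigma_jd_j+\lambda_jv_j+h\sum_{l=1}^n\varphi_{jl}v_l.\tag{15}$$
In the second difference,
$$v_0=r_0(4v_1-v_2),\qquad v_{n+1}=r_1(4v_n-v_{n-1})+\frac{2h\xi}{3\alpha_1+2h\beta_1},$$
with $r_0=\alpha_0/(3\alpha_0-2h\beta_0)$ and $r_1=\alpha_1/(3\alpha_1+2h\beta_1)$. The slopes are
$$d_1=\frac{-\beta_0v_1}{\alpha_0-h\beta_0},\qquad d_j=\frac{v_j-v_{j-1}}h\ \ (2\le j\le n),\qquad d_{n+1}=\frac{\xi-\beta_1v_n}{\alpha_1+h\beta_1}.$$
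Put $m_j=1/\theta_j$, $b_j=m_j\sigma_j$, $a_j=m_j\lambda_j$ and $K_{jl}=m_j\varphi_{jl}$. We assume the following in the rest of the paper.

**(H)** *The numbers $\theta_j>0$, $m_j,b_j,a_j,K_{jl}$ are bounded uniformly in $n$. For all $j,l\le n$,*
$$\Big|\int_0^{x_j}m-h\sum_{i\le j}m_i\Big|\le Ch,\qquad\Big|\int_0^{x_j}\!\!\int_0^{x_l}K\,dy\,dx-h^2\sum_{i\le j,\ i'\le l}K_{ii'}\Big|\le Ch,$$
*and the first inequality also holds for $b$ and $a$.*

Taking point values of the coefficients gives exactly the scheme of [1], and (H) holds in that setting. Indeed, $m,b,a$ then have bounded variation, and $K$ is Lipschitz on finitely many polygons whose edges meet $O(n)$ grid squares. For arbitrary bounded coefficients, (H) holds if we take cell averages of $m,b,a,K$.

Let $\mu_1=h/(1-r_0)$, $\mu_n=h/(1-r_1)$, and $\mu_j=h$ otherwise. These weights lie in $[h,2h]$ and also occur in the energy estimate of [2]. Substitution in the first and last rows shows that
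$$\frac{v_{j-1}-2v_j+v_{j+1}}{h^2}=\frac{d_{j+1}-d_j}{\mu_j}\qquad(1\le j\le n).\tag{16}$$
The *interpolant* of $(v,\xi)$ is the continuous function $V$ with $R_nV=v$ and $V'=d_j$ on $(x_{j-1},x_j]$, $1\le j\le n+1$. It satisfies $\mathcal B_0V=0$ and $\mathcal B_1V=\xi$ exactly.

Write $\langle y,\psi\rangle_n=\sum_j\mu_jm_jy_j\psi(x_j)$. Define the quadrature errors
$$\mathcal E_m(\zeta)=\int m\zeta-\sum_j\mu_jm_j\zeta(x_j),\qquad \mathcal E_K(\psi,w)=\int\psi\, m\Phi w-h\sum_{j,l}\mu_jK_{jl}\psi(x_j)w(x_l),$$
and define $\mathcal E_b,\mathcal E_a$ like $\mathcal E_m$. Then
$$|\mathcal E_m(\zeta)|+|\mathcal E_b(\zeta)|+|\mathcal E_a(\zeta)|\le Ch\|\zeta\|_{BV},\qquad|\mathcal E_K(\psi,w)|\le Ch\|\psi\|_{BV}\|w\|_{BV}.\tag{17}$$
To see this, replace $\zeta,\psi,w$ on $(x_{j-1},x_j]$ by their values at $x_j$, discard $(x_n,1]$, and replace $\mu_1,\mu_n$ by $h$. Each step costs at most the right side of (17). Summation by parts and (H) bound what remains.

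**Lemma 3.1.** *Let $z\in\Omega$, $hk\le1$ and $(z-P_n)v=y+B_n\xi$. The interpolant $V$ of $(v,\xi)$ satisfies, for $\psi\in W_{q'}$,*
$$Q_z(V,\psi)=\langle y,\psi\rangle_n+\frac{\xi\psi(1)}{\alpha_1}+z\mathcal E_m(V\psi)-\mathcal E'(\psi).\tag{18}$$
*Here, for $\|\psi\|_{q',k}\le1$ and any $w\in W^{1,q}$,*
$$|\mathcal E_m(w\psi)|\le Chk^{-1}\|w\|_{q,k},\qquad|\mathcal E'(\psi)|\le Ch\big(\|V\|_{q,1}+k^{-1}\|zv-y\|_q\big).\tag{19}$$

*Proof.* By (15) and (16),
$$d_{j+1}-d_j=\mu_j\Big[m_j(zv_j-y_j)-b_jd_j-a_jv_j-h\sum_lK_{jl}v_l\Big].$$
Insert this in $\int V'\psi'=d_{n+1}\psi(1)-d_1\psi(0)-\sum_{j=1}^n(d_{j+1}-d_j)\psi(x_j)$ and use the boundary conditions of $V$. This gives (18) with $\mathcal E'=\mathcal E_b(V'\psi)+\mathcal E_a(V\psi)+\mathcal E_K(\psi,V)$. The formula for $d_{j+1}-d_j$ also gives
$$\operatorname{Var}(V'\psi)\le\|V'\|_q\|\psi'\|_{q'}+C\big(\|zv-y\|_q+\|V\|_{q,1}\big)\|R_n\psi\|_{q'}.$$
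Now (19) follows from (17), (1), Hölder's inequality and $\|\zeta\|_{BV}\le\|\zeta\|_1+2\operatorname{Var}\zeta$. ∎

Call $(u_0,\xi)\in W^{1,q}\times\mathbb R$ *compatible* if $u_0(0)=0$ when $\alpha_0=0$, and $\beta_1u_0(1)=\xi$ when $\alpha_1=0$. For $u_0\in L^q$ and $y\in\mathbb C^n$, put
$$\Delta_k=\sup\Big\{\Big|\int mu_0\psi-\langle y,\psi\rangle_n\Big|:\|\psi\|_{q',k}\le1\Big\}\le\Delta_1.$$

**Proposition 3.2.** *For $z\in\Omega$, the inverse $\mathcal R_n=(z-P_n)^{-1}$ exists. With $\hat g_n=\bar S_n\mathcal R_nB_n$,*
$$\|\mathcal R_ny\|_q\le Ck^{-2}\|y\|_q,\qquad\|\hat g-\hat g_n\|_q\le C\min\{1,hk\}k^{-s},\tag{20}$$
$$\|\mathcal Ru_0-\bar S_n\mathcal R_ny\|_q\le Ck^{-1}(h\|u_0\|_q+h\|y\|_q+\Delta_1).\tag{21}$$
*If $(u_0,\xi)$ is compatible and $M=\|u_0\|_{q,1}+|\xi|$, then*
$$\|\mathcal Ru_0-\bar S_n\mathcal R_nR_nu_0+(\hat g-\hat g_n)\xi/z\|_q\le Chk^{-2}M.\tag{22}$$

*Proof.* We treat low and high frequencies separately.

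*Case $hk\le\epsilon$, where $\epsilon\le1$ is a small constant.* Let $w$ solve (4), let $v,V$ be as in Lemma 3.1, and put $e=V-w\in W_q$. Subtract (5) from (18) and apply (6) and (19):
$$\|e\|_{q,k}\le C(\Delta_k+hk\|V\|_{q,k}+h\|y\|_q).$$
For small $\epsilon$, absorption lets us replace $V$ by $w$ on the right. If $u_0=0$ and $\xi=0$, then $w=0$ and $\Delta_k\le Ck^{-1}\|y\|_q$, so $\|v\|_q\le Ck^{-2}\|y\|_q$. Thus $z-P_n$ is invertible and the first bound in (20) holds. By (1),
$$\|w-\bar S_nv\|_q\le2h\|w'\|_q+2k^{-1}\|e\|_{q,k}.\tag{23}$$
Together with (7), this gives the second bound in (20) for $(u_0,y,\xi)=(0,0,1)$, and (21) for $\xi=0$.

For (22), take $y=R_nu_0$ and boundary value $\xi/z$. By compatibility, $\tilde w=zw-u_0\in W_q$. By (5), $Q_z(\tilde w,\psi)=\xi\psi(1)/\alpha_1-Q_0(u_0,\psi)$. Hence, for every $z\in\Omega$,
$$\|\tilde w\|_{q,k}\le CM,\qquad\|w\|_{q,1}\le Ck^{-2}M.$$
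The error equation becomes $Q_z(e,\psi)=\mathcal E_m((ze+\tilde w)\psi)-\mathcal E'(\psi)$, and $zv-y=R_n(ze+\tilde w)$. So $\|e\|_{q,k}\le C(hk\|e\|_{q,k}+hk^{-1}M)$. Absorption and (23) give (22). We now fix $\epsilon$.

*Case $hk>\epsilon$.* Define $H_n$ by $[H_nv]_j=h^2\theta_j(d_{j+1}-d_j)/\mu_j$, with $\xi=0$ and with the end slope replaced by zero at each end where $\alpha_i\ne0$. Then $\|h^2P_n-H_n\|_q\le Ch$. The matrix $H_n$ is tridiagonal with bounded entries. It is self-adjoint and nonpositive for the inner product with weights $\mu_jm_j$. Thus $\|(\zeta-H_n)^{-1}\|_2\le C/|\zeta|$ for $\zeta=h^2z$.

We use the argument of Combes and Thomas [11]. For fixed $l$, conjugation by $\operatorname{diag}(e^{\delta|j-l|})$ changes $H_n$ by $O(\delta)$ in norm. Since $|\zeta|\ge\epsilon^2$, a small fixed $\delta$ preserves the resolvent bound. Hence
$$|[(\zeta-H_n)^{-1}]_{jl}|\le C|\zeta|^{-1}e^{-\delta|j-l|},$$
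and so $\|(\zeta-H_n)^{-1}\|_q\le C/|\zeta|$. A Neumann series gives the first bound in (20).

As $\|B_n\|_q\asymp h^{s-2}$, we get $\|\hat g_n\|_q\le Ck^{-2}h^{s-2}\le Ck^{-s}$. The rest of (20), and (21), follow by the triangle inequality.

In (22), compatibility shows that the interpolant of $(y,\xi)$, with $y=R_nu_0$, has derivative bounded by $CM$ in $L^q$. So $\|P_ny+B_n\xi\|_q\le CM/h$. With $v,w,\tilde w$ as before,
$$\|zv-y\|_q=\|\mathcal R_n(P_ny+B_n\xi)\|_q\le ChM.$$
Also $\|\tilde w\|_q+\|u_0-\bar S_ny\|_q\le ChM$. Adding these bounds proves (22). ∎

Let $g_n(t)=\bar S_ne^{P_nt}B_n$ and $\mathcal G_nf=g_n*f$. By (8) and (20), for $0<t\le T$,
$$\|e^{P_nt}\|_q\le C,\qquad\|(g-g_n)^{(j)}(t)\|_q\le C_j\min\{1,h/\sqrt t\}\,t^{s/2-1-j}.\tag{24}$$

**Proposition 3.3.** *Let $u$ be given by (10) and let $v_n$ solve (14) with $f_n=f$.*

*(a) If $f$ is Lipschitz, $(u_0,f(0))$ is compatible and $v_n(0)=R_nu_0$, then*
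$$\sup_{0\le t\le T}\|u(t)-\bar S_nv_n(t)\|_q\le Ch(\|u_0\|_{q,1}+\|f\|_{W^{1,\infty}}).$$

*(b) If $f=0$, $u_0$ has bounded variation and $v_n(0)=R_nu_0$, then $\|u(t)-\bar S_nv_n(t)\|_\infty\le Cht^{-1/2}\|u_0\|_{BV}$ for $0<t\le T$.*

*(c) If $f=0$, $u_0\in L^q$ and $v_{n,j}(0)=(\mu_jm_j)^{-1}\int_{I_j}mu_0$, then $\|u(t)-\bar S_nv_n(t)\|_q\le Cht^{-1/2}\|u_0\|_q$ for $0<t\le T$.*

*Proof.* For (a), write $f=f(0)+1*\dot f$. The data $(u_0,f(0))$ are covered by (22) and (8). The remaining error is the convolution of $\dot f$ with the inverse transform of $(\hat g-\hat g_n)/z$. The norm of this transform is at most $Cht^{(s-1)/2}$, which is integrable.

Parts (b) and (c) follow from (21) and (8). In (b), $\Delta_1\le Ch\|u_0\|_{BV}$ by (17). In (c), $\langle v_n(0),\psi\rangle_n=\int mu_0\,\bar S_nR_n\psi$, so $\Delta_1\le Ch\|u_0\|_q$ by (1). ∎

We now determine, up to constants, the size of the discrete response to any input. Define
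$$J_hf(t)=\frac1{h^2}\int_0^te^{-\tau/h^2}f(t-\tau)\,d\tau,\qquad N_h(f)=\|\mathcal GJ_hf\|_Z+h^s\|J_hf\|_{L^\infty}.$$
The quantity $N_h$ depends on the scheme only through $h$.

**Proposition 3.4.** *For every $f\in L^1(0,T)$,*
$$cN_h(f)\le\|\mathcal G_nf\|_Z\le CN_h(f),\qquad N_h(f)\le C\|\mathcal Gf\|_Z.\tag{25}$$

*Proof.* Let $F=J_hf$. Then $F+h^2\dot F=f$ and $F(0)=0$. Since $F$ is bounded, $\|\mathcal GF\|_Z<\infty$ by (11).

We begin with the last inequality. Since $\mathcal GF=J_h\mathcal Gf$, we have $\|\mathcal GF\|_Z\le\|\mathcal Gf\|_Z$. Moreover,
$$F(t)=h^{-4}\int_0^\infty e^{-\tau/h^2}\Big(\int_{t-\tau}^tf\Big)d\tau,$$
so $h^s\|F\|_{L^\infty}\le C\|\mathcal Gf\|_Z$ by (12).

Next, let $v$ solve (14) with input $f$ and $v(0)=0$. Applying $J_h$ to (14) gives $B_nF=h^{-2}(v-J_hv)-P_nJ_hv$. Since $\|P_n\|_q\le Ch^{-2}$ and $\|B_n\|_q\asymp h^{s-2}$,
$$h^s\|F\|_{L^\infty}\le C\|\mathcal G_nf\|_Z.\tag{26}$$
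In view of (26), both remaining inequalities follow from
$$\|\mathcal G_nf-\mathcal GF\|_Z\le Ch^s\|F\|_{L^\infty}+\tfrac12\|\mathcal GF\|_Z.\tag{27}$$

To prove (27), substitute $f=F+h^2\dot F$ and integrate by parts:
$$\mathcal G_nf-\mathcal GF=h^2\bar S_nB_nF+D*F,\qquad D=g_n+h^2\dot g_n-g.$$
The first term is bounded by $Ch^s\|F\|_{L^\infty}$. Let $\Lambda\ge1$, and split $(D*F)(t)=\int_0^tD(\tau)F(t-\tau)\,d\tau$ at $\tau_0=\min\{t,\Lambda h^2\}$.

By (24) and the bounds on $P_n$ and $B_n$, we have $\|g_n+h^2\dot g_n\|_q\le Ch^{s-2}$. With (11), this bounds the integral over $(0,\tau_0)$ by $C\Lambda h^s\|F\|_{L^\infty}$.

For $h^2\le\tau\le T$, (9) and (24) give $\|D(\tau)\|_q+\tau\|\dot D(\tau)\|_q\le Ch\tau^{(s-3)/2}$. By (12), $A(\tau)=\int_{t-\tau}^tF$ satisfies $|A(\tau)|\le C\tau^{1-s/2}\|\mathcal GF\|_Z$. So, if $t>\Lambda h^2$, the integral over $(\tau_0,t)$ has norm
$$\Big\|\big[DA\big]_{\tau_0}^t-\int_{\tau_0}^t\dot DA\Big\|_q\le Ch\tau_0^{-1/2}\|\mathcal GF\|_Z=C\Lambda^{-1/2}\|\mathcal GF\|_Z.$$
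The constant does not depend on $\Lambda$. A large fixed $\Lambda$ gives (27). ∎

## IV. Convergence results

Let $X=L^q(0,1)$ if $q<\infty$. If $q=\infty$, let $X$ consist of the $u_0\in C[0,1]$ such that $u_0(0)=0$ when $\alpha_0=0$. Since $u$ is at first defined only for a.e. $t$, we express uniform convergence on $[0,T]$ as
$$\lim_{n\to\infty}\big(\|u_0-\bar S_nv_n(0)\|_q+\|u-\bar S_nv_n\|_Z\big)=0.\tag{28}$$

**Theorem 4.1.** *Assume (H). Let $1\le q\le\infty$, $u_0\in X$ and $f,f_n\in L^1(0,T)$. Let $u$ be given by (10), and let $v_n$ be any solution of (14). Then (28) holds if and only if all of the following hold:*

1. *$u$ agrees a.e. with a function in $C([0,T];L^q)$ whose value at $t=0$ is $u_0$;*
2. *$\bar S_nv_n(0)\to u_0$ in $L^q$;*
3. *$N_h(f_n-f)\to0$.*

*Condition 3 holds whenever $\|\mathcal G(f_n-f)\|_Z\to0$, and in particular when $f_n=f$. Condition 1 is equivalent to $\mathcal G(f-\xi)\in Z_0$, where $\xi=0$ if $q<\infty$ and $\xi=\beta_1u_0(1)$ if $q=\infty$.*

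*Proof.* If (28) holds, then $\bar S_nv_n$ is a Cauchy sequence in $C([0,T];L^q)$. So conditions 1 and 2 are necessary.

Assume condition 2. Let $u^1$ and $v_n^1$ be the solutions with constant input $\xi$ and initial states $u_0$ and $v_n(0)$. Given $\epsilon>0$, choose a smooth $\tilde u_0$ such that $(\tilde u_0,\xi)$ is compatible and $\|u_0-\tilde u_0\|_q<\epsilon$. Proposition 3.3(a) for the data $(\tilde u_0,\xi)$, together with (9) and (24), gives
$$\limsup_{n\to\infty}\ \sup_{0\le t\le T}\|u^1(t)-\bar S_nv_n^1(t)\|_q\le C\epsilon.$$
So $\bar S_nv^1_n\to u^1$ uniformly, and $u^1$ is continuous with $u^1(0)=u_0$. Every $u_0\in X$ admits a sequence satisfying condition 2, so $u^1$ is always continuous. Hence condition 1 is equivalent to $\mathcal Gf^0\in Z_0$, where $f^0=f-\xi$.

Now assume condition 1 as well, and let $f^\epsilon=\rho_\epsilon*f^0$. By (25),
$$\|(\mathcal G-\mathcal G_n)f^0\|_Z\le C\|\mathcal G(f^0-f^\epsilon)\|_Z+\|(\mathcal G-\mathcal G_n)f^\epsilon\|_Z.$$
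The last term tends to zero as $n\to\infty$ by Proposition 3.3(a), since $f^\epsilon$ is smooth and $f^\epsilon(0)=0$. The first term on the right tends to zero as $\epsilon\to0$ by (13). Thus $\|(\mathcal G-\mathcal G_n)f^0\|_Z\to0$. Finally,
$$u-\bar S_nv_n=(u^1-\bar S_nv_n^1)+(\mathcal G-\mathcal G_n)f^0-\mathcal G_n(f_n-f).$$
So, under conditions 1 and 2, (28) is equivalent to $\|\mathcal G_n(f_n-f)\|_Z\to0$. By (25) this is condition 3. The stated sufficient condition for it also follows from (25). ∎

In the setting of [1], Proposition 2.3 lets us replace $\mathcal G$ by $\mathcal H$ in conditions 1 and 3. They then become explicit conditions on the data which do not involve $\sigma$, $\lambda$ or $\varphi$.

The extension $S_n$ used in [1] differs from $\bar S_n$ only in being zero on $(x_n,1]$. For $q<\infty$ this does not affect (28). Indeed, $\|\bar S_nv-S_nv\|_q$ equals the norm of either extension in $L^q(x_{n-1},x_n)$. If either extension of $v_n$ converges in $C([0,T];L^q)$, the limit has compact range, so this norm tends to zero uniformly in $t$.

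We turn to inputs in $L^p(0,T)$, $1\le p\le\infty$. The relevant exponent is
$$\gamma=\kappa+\frac1q-\frac2p.$$

**Lemma 4.2.** *Let $q<\infty$, and let $w_0,w_1,\dots$ be measurable functions on an interval.*

*(a) If $\|w_j\|_r\le A_j2^{j(1/q-1/r)}$ for $r=1$ and $r=\infty$, then $\|\sum_jw_j\|_q\le C\|(A_j)\|_{\ell^q}$.*

*(b) Suppose that, for each $j$ in a finite set $\mathcal J$, $|w_j|\ge2^{j/q}$ on a set $O_j$ of measure at least $c2^{-j}$. Then $\|\sum_{\mathcal J}\pm w_j\|_q^q\ge c|\mathcal J|/2$ for some choice of signs.*

*Proof.* For $q=1$, (a) is the triangle inequality. For $q>1$, it is the discrete $J$-method description of the real interpolation space $(L^1,L^\infty)_{1-1/q,q}=L^q$; see [12, Lemma 3.2.3, Thms. 3.3.1 and 5.2.1]. For (b), Jensen's inequality shows that the average of $|\sum\pm w_j|^q$ over all signs is at least $\max_j|w_j|^q\ge\frac12\sum_j2^j1_{O_j}$. Now integrate. ∎

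For upper bounds, fix $t$ and let $T_j=(4^{-j-1}T,4^{-j}T]$ and $\phi_j=\|f(t-\cdot)\|_{L^p(T_j)}$. Then $\|(\phi_j)\|_{\ell^p}\le\|f\|_{L^p}$. Apply (9) and (24) with $q$ replaced by any $r\in[1,\infty]$. Hölder's inequality gives
$$\Big\|\int_{T_j}g(\tau)f(t-\tau)\,d\tau\Big\|_r\le C2^{-j\gamma}\phi_j\,2^{j(1/q-1/r)},\tag{29}$$
$$\Big\|\int_{T_j}(g-g_n)(\tau)f(t-\tau)\,d\tau\Big\|_r\le C\min\{1,2^jh\}2^{-j\gamma}\phi_j\,2^{j(1/q-1/r)}.\tag{30}$$

For lower bounds, let $k=2^j$ and consider
$$\eta_j(t)=k^{2/p}e^{-k^2(T-t)},\qquad U_j=\mathcal G\eta_j(T).$$
We have $\|\eta_j\|_{L^p}\le1$. For $p<\infty$, Lemma 4.2(a) in the time variable, with index $2j$, gives
$$\Big\|\sum_{j\in\mathcal J}\pm\eta_j\Big\|_{L^p}\le C|\mathcal J|^{1/p}.\tag{31}$$

For large $k$, the real function $Y=k^{-2/p}U_j$ differs from $\hat g(k^2)$ by $\int_T^\infty e^{-k^2t}g(t)\,dt$, which is $O(e^{-k^2T})$ in $W^{2,\infty}$. So (7) gives
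$$|\mathcal B_1Y|\ge\tfrac12,\qquad k\|Y\|_1+\|Y\|_\infty+k^{-2}\|Y''\|_\infty\le Ck^{-\kappa}.$$
If $\kappa=1$, this implies $|Y'(1)|\ge c$ for large $k$. If $\kappa=0$, then $|Y(1)|\ge c$ and $\|Y\|_1\le C/k$ force $\|Y'\|_\infty\ge ck$ for large $k$. In both cases the bound on $Y''$ shows that, for all $j$ beyond some $j_0$, $|U_j'|\ge ck^{1+1/q-\gamma}$ on an interval of length $c/k$.

If a real $C^1$ function has slope at least $A$ in absolute value on an interval $I$, it differs from any given constant by at least $A|I|/4$ on half of $I$. Let $\Pi_n$ denote averaging over the cells $I_l$. We apply this observation to the whole interval, and then to each cell in it. For $j\ge j_0$, each of the following then holds on a set of measure at least $c2^{-j}$:
$$|U_j|\ge c2^{j(1/q-\gamma)},\qquad\qquad|U_j-\Pi_nU_j|\ge ch2^{j(1+1/q-\gamma)}\quad\text{if }2^jh\le c_0.\tag{32}$$

**Corollary 4.3.** *Assume (H), $u_0\in X$ and $\bar S_nv_n(0)\to u_0$ in $L^q$.*

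*(a) If $\gamma>0$ and $f_n\to f$ weakly in $L^p$ (weak-star if $p=\infty$), then (28) holds.*

*(b) Let $q<\infty$. Then (28) holds for all $f\in L^p$ and all sequences $f_n\to f$ in $L^p$ if and only if $p>2q$ when $\alpha_1=0$, and $p\ge2q/(q+1)$ when $\alpha_1\ne0$.*

*(c) If $q=\infty$, $\alpha_1=0$, $f\in C[0,T]$, $f(0)=\beta_1u_0(1)$ and $\|f_n-f\|_{L^\infty}\to0$, then (28) holds.*

*Proof.* (a) Here $p>1$, and $g\in L^{p'}(0,T;L^q)$ by (9). So $\mathcal G$ maps $L^p$ into $Z_0$. The functions $f_n-f$ are bounded in $L^p$, and their primitives tend to zero uniformly. Approximating $g$ by step functions of time gives $\|\mathcal G(f_n-f)\|_Z\to0$. Theorem 4.1 applies.

(b) The stated range consists of the case $\gamma>0$, covered by (a), and the case $\gamma=0$ with $p\le q$. In the latter case, (29) and Lemma 4.2(a) give $\|\mathcal Gf\|_Z\le C\|f\|_{L^p}$. By density $\mathcal G$ maps $L^p$ into $Z_0$, and Theorem 4.1 applies.

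Outside this range no such bound holds. If $\gamma<0$, then $\|U_j\|_q\to\infty$ by (32). If $\gamma=0$ and $p>q$, then (31), (32) and Lemma 4.2(b) give inputs of norm $O(|\mathcal J|^{1/p})$ whose states at time $T$ have norm at least $c|\mathcal J|^{1/q}$. These inputs are bounded, so their trajectories are continuous in $L^q$. By the closed graph theorem, $\mathcal Gf\notin Z_0$ for some $f\in L^p$, and condition 1 fails.

(c) This follows from Theorem 4.1, (11) and the remark preceding (13). ∎

**Theorem 4.4.** *Assume (H). Let $1\le p,q\le\infty$ and $\gamma>0$. If $\gamma=1$, assume also that $p<\infty$. Then*
$$c\,\varepsilon(h)\le\sup_{\|f\|_{L^p}\le1}\|\mathcal Gf-\mathcal G_nf\|_Z\le C\varepsilon(h),\qquad\varepsilon(h)=\begin{cases}h^\gamma,&\gamma<1,\\ h|\log h|^{1/p},&\gamma=1,\\ h,&\gamma>1.\end{cases}$$
*The lower bound holds for every approximation of $\mathcal Gf(T)$ by functions that are constant on the cells $I_l$.*

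*Proof.* If $\gamma\ne1$, summing (30) with $r=q$ gives the upper bound. If $\gamma=1$, then $\kappa=1$ and $p=2q<\infty$. Lemma 4.2(a), (30) and Hölder's inequality bound the error by
$$C\big\|(\min\{2^{-j},h\}\phi_j)\big\|_{\ell^q}\le C\big\|(\min\{2^{-j},h\})\big\|_{\ell^p}\|f\|_{L^p}\le Ch|\log h|^{1/p}\|f\|_{L^p}.$$

For the lower bound, note that $\mathcal Gf$ is continuous in time. Also, $I-\Pi_n$ has norm at most $2$ and annihilates functions that are constant on the cells. So it suffices to bound $\|(I-\Pi_n)\mathcal Gf(T)\|_q$ from below.

Let $\mathcal J=\{j\ge j_0:2^jh\le c_0\}$. By (32), $\|(I-\Pi_n)U_j\|_q\ge ch2^{j(1-\gamma)}$ for $j\in\mathcal J$. The largest $j$ settles the case $\gamma<1$, and the smallest settles $\gamma>1$. If $\gamma=1$, Lemma 4.2(b) gives signs such that
$$\Big\|(I-\Pi_n)\sum_{\mathcal J}\pm U_j\Big\|_q\ge ch|\mathcal J|^{1/q}.$$
Divide by the bound (31), and use $1/q-1/p=1/p$ and $|\mathcal J|\asymp|\log h|$. ∎

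The two cases left out are $p=\infty$ with $(\kappa,q)=(0,1)$ or $(1,\infty)$. There the same proof places the error between $ch$ and $Ch|\log h|$, and we do not determine its exact order.

## V. Examples

The following examples apply the estimates above and involve no simulation. We use the coefficients of [1, Sec. V], for which $\alpha_0=\beta_1=1$ and $\beta_0=\alpha_1=0$, and we take $v_n(0)=R_nu_0$.

**Example 1.** Both experiments in [1] use a smooth $f$ with $f(0)=0$, and $f_n=(1-1/n)f$. By (25) and (11), $\|\mathcal G_n(f_n-f)\|_Z\le Ch$ for every $q$.

In the first experiment $u_0$ is a step function, a case in which convergence is asserted in [1] without proof. Corollary 4.3 proves it for every $q<\infty$, and Proposition 3.3 gives $\|u(t)-\bar S_nv_n(t)\|_\infty\le Ch/\sqrt t$. In the second experiment $u_0=0$, and the maximum norm error is $O(h)$ uniformly on $[0,T]$.

**Example 2.** Let $q=2$, keep $u_0$ and $f$ from either experiment, and let $f_n=f+A_n\cos\omega_nt$ with $\nu=h^2\omega_n\ge1$. Then
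$$F(t):=J_h[\cos\omega_n\,\cdot\,](t)=\frac{\cos\omega_nt+\nu\sin\omega_nt-e^{-t/h^2}}{1+\nu^2}.$$
So $\|F\|_{L^\infty}\asymp1/\nu$, and the integral of $F$ over any interval is $O(h^2/\nu)$. Split $g*F$ at $\tau=h^2$, and integrate by parts on $\tau>h^2$ using (9). This gives $\|\mathcal GF\|_Z\le Ch^{1/2}/\nu$. Hence $N_h(f_n-f)\asymp|A_n|h^{-3/2}/\omega_n$.

By Theorem 4.1, the scheme converges in $C([0,T];L^2)$ if and only if $A_n=o(h^{3/2}\omega_n)$. In particular, it can converge even when $\|f_n-f\|_{L^1}\to\infty$.

## References

[1] S. Chatterjee and V. Natarajan, "On the convergence of a numerical scheme for a boundary controlled 1D linear parabolic PIDE," arXiv:2509.20960, 2025.

[2] S. Chatterjee and V. Natarajan, "Motion planning for parabolic equations using flatness and finite-difference approximations," *IEEE Trans. Autom. Control*, vol. 70, pp. 4439–4454, 2025.

[3] I. Lasiecka, "Galerkin approximations of abstract parabolic boundary value problems with rough boundary data—$L_p$ theory," *Math. Comp.*, vol. 47, pp. 55–75, 1986.

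[4] D. A. French and J. T. King, "Analysis of a robust finite element approximation for a parabolic equation with rough boundary data," *Math. Comp.*, vol. 60, pp. 79–104, 1993.

[5] A. H. Schatz, V. Thomée and L. B. Wahlbin, "Stability, analyticity, and almost best approximation in maximum norm for parabolic finite element equations," *Comm. Pure Appl. Math.*, vol. 51, pp. 1349–1385, 1998.

[6] D. Leykekhman and B. Vexler, "Pointwise best approximation results for Galerkin finite element solutions of parabolic problems," *SIAM J. Numer. Anal.*, vol. 54, pp. 1365–1384, 2016.

[7] B. S. Jovanović and E. Süli, *Analysis of Finite Difference Schemes*, Springer, London, 2014.

[8] B. Hillebrecht and B. Unger, "Estimation of the input-to-state stability gain functions from finite-dimensional approximations," arXiv:2603.00013, 2026.

[9] P. Preußler and F. L. Schwenninger, "On checking $L^p$-admissibility for parabolic control systems," arXiv:2404.06250, 2024.

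[10] V. Thomée, *Galerkin Finite Element Methods for Parabolic Problems*, 2nd ed., Springer, Berlin, 2006.

[11] J. M. Combes and L. Thomas, "Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators," *Comm. Math. Phys.*, vol. 34, pp. 251–270, 1973.

[12] J. Bergh and J. Löfström, *Interpolation Spaces: An Introduction*, Springer, Berlin, 1976.
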